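# On the power of branching on continuous first-stage variables in two-stage stochastic mixed 0-1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several decomposition methods for two-stage stochastic mixed 0-1 programs partition the range of the continuous first-stage variables, whereas branch-and-cut on the deterministic equivalent branches only on binary variables. We prove that the second approach cannot efficiently imitate the first. We construct programs with one continuous first-stage variable, two scenarios, and $N$ binary variables whose optimal value $1/2$ is certified by one partition and fewer than $N$ lift-and-project cuts. Every branch-and-cut tree that does not branch on continuous variables needs size $2^{N^{1/3-o(1)}}$ to certify any positive bound. This holds with arbitrary split disjunctions and with all cuts, of any rank, derivable from a fixed number of aggregated rows. For every fixed $t$, a gap of the same order separates $t$ from $t-1$ branchings on individual continuous variables. Two further families show that such gaps survive free access to the convex hull of each scenario, and that hyperrectangular partitions can be similarly outperformed by partitions of the tender variables. The data have polynomially many bits. The lower bounds concern the given formulations, without added variables or reductions based on symmetry or dominance.

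**Key words.** Two-stage stochastic mixed-integer programs – Spatial branching – Branch-and-cut – Lift-and-project – Proof complexity

## 1. Introduction

In a two-stage stochastic program, a vector $x$ is chosen before a random scenario $s$ is observed, and a recourse vector $y$ is chosen afterwards. We consider problems of the form

$$\textbf{SMIP:}\quad \text{Minimize}\ \{c^Tx+E[f_s(x)] : x\in\Omega\}, \tag{1a}$$

$$f_s(x)=\min\{g^Ty : Wy\ge h_s-T_sx,\ y\in Y\}, \tag{1b}$$

where $\Omega$ is a hyperrectangle and $Y$ imposes bounds and some binary restrictions. Writing out one copy of $y$ per scenario gives a mixed 0-1 program, the *deterministic equivalent problem* (DEP). We denote by $Z_s(\Omega)$ the convex hull of the pairs $(x,y)$ with $x\in\Omega$ that are feasible for scenario $s$.

When $x$ is binary, fixing it selects a face of $Z_s(\Omega)$. The cutting plane methods of Sherali and Fraticelli [24] and Sen and Higle [23] rest on this fact. Sherali and Zhu [25] pointed out that it fails for continuous $x$. Their decomposition-based branch-and-bound algorithm (DBAB) therefore partitions $\Omega$ and generates lift-and-project cuts that are valid locally, and in their experiments it outperformed a commercial solver applied to DEP. Carøe and Schultz [6] also branch on $x$, while Ahmed et al. [1] branch on the *tender variables* $\chi=Tx$. Other methods use Lagrangian or scaled cuts [7, 26], or introduce new binary variables [11, 27]. Dey et al. [13] give an average-case analysis of decomposition for binary packing programs.

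A basic question remains. Problem DEP can be solved finitely without ever branching on a continuous variable, and such a branching removes no point of the linear programming (LP) relaxation. Is the partitioning of $\Omega$ only the price of decomposing the problem, or does it achieve something that branch-and-cut cannot achieve with comparable effort?

The literature on the complexity of branch-and-cut does not, to our knowledge, answer this question. For 0-1 polytopes, branching on variables can be replaced by lift-and-project cuts without increasing the size of a proof (Dash [9], Basu et al. [4]). General branching with small coefficients can be replaced by cuts at quasi-polynomial cost (Fleming et al. [15]). Both results work by lifting cuts from faces. For general integer variables, Basu et al. [4] give an exponential gap between branching and cutting when only variable disjunctions are allowed. Strong lower bounds are known for Chvátal–Gomory cuts [21], split cuts [10], branch-and-cut with variable branching [9], and branch-and-bound with general disjunctions [8, 18]. None of these works separates branch-and-cut from its extension by continuous branching.

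In this paper, we establish such a separation. We allow branching on arbitrary split disjunctions in the binary variables, together with every cut implied by $r$ aggregated rows, the variable bounds, and integrality. Already for $r=2$, this includes all split cuts. With $r\ge2$ fixed and $N$ the number of binary variables in DEP, our results are as follows.

- **Each additional partition can be indispensable** (Proposition 6). For every fixed $t\ge1$, there are programs with one first-stage variable, $t+1$ scenarios, and only random right-hand sides that are solved by $t$ partitions and fewer than $N$ lift-and-project cuts. With at most $t-1$ branchings on individual continuous variables, any positive bound requires size $2^{N^{1/3-o(1)}}$.
- **Scenario hulls do not replace partitions** (Proposition 7). There are programs with two first-stage variables and four scenarios that are solved by three partitions and $O(N)$ cuts. Without continuous branching, they require size $2^{N^{1/2-o(1)}}$, even if each cut may also use all the constraints of one scenario.
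- **The direction of the partitions matters** (Proposition 8). There are programs with three first-stage variables that are solved by three partitions of the tender variables and $O(N)$ cuts. They require size $2^{N^{1/2-o(1)}}$ when continuous branching is limited to hyperrectangular partitions of $\Omega$, however many are used.

These are statements about the size of optimality certificates, so the lower bounds hold for all branching, cut selection, and node selection rules. They need no complexity-theoretic hypothesis. All of our programs have fixed recourse and satisfy the following assumptions, which correspond to those in [25] up to a rescaling of the continuous variables.

**A1.** All variables are bounded.

**A2.** There are finitely many scenarios.

**A3.** Problem (1b) is feasible for every $x\in\Omega$.

Our proofs use the index gadget of Raz and McKenzie [22] and adapt the lifting technique of Garg et al. [17] and Lovett et al. [20]; see also de Rezende et al. [12], who use lifting to bound the depth of short proofs. The new ingredient is an argument that moves the continuous variables along convex combinations while it traces a violated inequality back through a proof. Cuts cannot prevent this motion, but a branching on a continuous variable can.

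Section 2 defines certificates and the class of programs that we use. Section 3 develops a general lower bounding principle, which Sections 4 and 5 apply to obtain the three results. Section 6 illustrates the mechanism and shows that one of the lower bounds is nearly exact. Section 7 concludes.

## 2. Branch-and-cut certificates and switched programs

### 2.1. Certificates

Let $P$ be the LP relaxation of DEP, and let $\mathcal M$ be the set of points that satisfy just the variable bounds and the binary restrictions. Fix an integer $r\ge2$, and let $Q\subseteq P$ be a polytope.

A linear inequality is an **$r$-row cut** for $Q$ if there are $r$ linear inequalities valid for $Q$ such that the cut holds at every point of $\mathcal M$ satisfying these $r$ inequalities. It is an **$r$-row scenario cut** if this is required only at those points that also satisfy all the constraints of one chosen scenario. The first notion is a mixed 0-1 version of aggregation cuts [5] and of semantic cutting planes [14]. The second includes every inequality valid for $Z_s(\Omega)$, and hence all single-scenario Lagrangian cuts.

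Every cut $\alpha(\zeta)\ge0$ derived from a disjunction $\bigvee_{l=1}^r(G_l\zeta\ge g_l)$ that covers $\mathcal M$ is an $r$-row cut. Indeed, by LP duality and the boundedness of $Q$, there are multipliers $\mu_l\ge0$ such that each inequality $\alpha(\zeta)-\mu_l^T(G_l\zeta-g_l)\ge0$ is valid for $Q$. These $r$ inequalities imply the cut on $\mathcal M$. In particular, split cuts are 2-row cuts, and so are Gomory mixed-integer, mixed-integer rounding, and lift-and-project cuts [3].

A **certificate** is a finite rooted tree of polytopes with root $P$. At each non-leaf node $Q$, one of the following operations is performed.

1. *Cutting.* The single child is $Q$ intersected with a cut for $Q$.
2. *Integer branching.* The two children add $\pi\le\pi_0$ and $\pi\ge\pi_0+1$, where $\pi$ is an integer linear form in the binary variables and $\pi_0$ is an integer.
3. *Spatial branching.* The two children add $\varphi\le0$ and $\varphi\ge0$, where $\varphi$ is an affine function of the continuous variables. This is a *coordinate branching* if it compares one variable with a threshold.

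The **size** of a certificate is its number of nodes. Its **bound** is the least LP value at a leaf, where an empty leaf has value $+\infty$. No limit is placed on the coefficients or on the rank of the cuts.

*Remark 1.* Suppose that we tighten some bounds and fix some variables, using binary values for binary variables. Making the same restriction at every node turns a certificate with $r$-row cuts into one for the restricted program. The size is unchanged and the bound does not decrease, because the inequalities that justify a cut still justify it after the restriction. □

### 2.2. Switched programs

A **switched program** has $S$ equally likely scenarios and the objective $\frac1S\sum_su_s$, where $u_s$ is a binary recourse variable. Each scenario also has bounded continuous variables $z$, some linear *plain constraints* in $(x,z,u_s)$, and some *switches*. Let $v$ collect $x$ and the variables $z$ and $u_s$ of all scenarios. Number the switches of all scenarios by $[K]=\{1,\dots,K\}$.

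Switch $i$ is given by two finite sets $C_i^0$ and $C_i^1$ of affine functions of $x$ and the continuous variables of its scenario. We say that $v$ *obeys switch $i$ in state $b$* if $\lambda(v)\ge0$ for all $\lambda\in C_i^b$. The switch is modeled with binary recourse variables $p_{ij},q_{ij}$, $j\in[m]$, and the constraints

$$\textstyle\sum_{j}p_{ij}=1, \tag{2a}$$

$$\lambda(v)+U(1-p_{ij}+q_{ij})\ge0,\quad\forall j\in[m],\ \lambda\in C_i^0, \tag{2b}$$

$$\lambda(v)+U(2-p_{ij}-q_{ij})\ge0,\quad\forall j\in[m],\ \lambda\in C_i^1. \tag{2c}$$

Here, $U$ is an upper bound on every $|\lambda|$ over the variable bounds.

We identify a binary solution of (2a) with a vector $p\in[m]^K$ of *pointers*, and we call $q\in\{0,1\}^{K\times m}$ a *table*. Put $q(p)=(q_{i,p_i})_{i\in[K]}$. For $v$ within its bounds, (2b) and (2c) hold exactly when $v$ obeys switch $i$ in state $q(p)_i$.

Passing one inequality through one switch is inexpensive.

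**Proposition 1.** *Let $Q\subseteq P$ be a polytope and $\alpha$ an affine function. Suppose that for each $b\in\{0,1\}$, some $\lambda\in C_i^b$ satisfies $\alpha\ge\lambda$ on $Q$. Then $\alpha\ge0$ can be derived from $Q$ by $2m$ lift-and-project cuts.*

*Proof.* For each $j$, the inequality $\alpha+U(1-p_{ij})\ge0$ follows from (2b) if $q_{ij}=0$ and from (2c) if $q_{ij}=1$. Add these $m$ cuts. Next, consider

$$\textstyle\alpha+U\sum_{l>j}p_{il}\ge0,\qquad j=0,\dots,m.$$

For $j=0$, this holds on $Q$ by (2a) and $\alpha\ge-U$. For $j\ge1$, it follows from its predecessor if $p_{ij}=0$, and from the $j$th cut above if $p_{ij}=1$. The case $j=m$ is $\alpha\ge0$. □

## 3. A lower bounding principle

The idea of this section is that an inequality in a short proof can keep track of the states of only a few switches, and of only one linear function of $v$. We first describe a property of a switched program that defeats such inequalities. We then treat integer branchings and cuts in turn.

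### 3.1. Evasion schemes

A **configuration** is a triple $(v,\sigma,D)$, with $\sigma\in\{0,1\}^K$ and $D\subseteq[K]$, such that $v$ has $u=0$, satisfies the bounds and the plain constraints, and obeys every switch $i\notin D$ in state $\sigma_i$.

An **evasion scheme** of *width* $w$ and *length* $R$ consists of sets $\mathcal E_0,\dots,\mathcal E_R$ of configurations having the following properties for all $J,J'\subseteq[K]$ with $|J|,|J'|\le w$.

**E1.** For every assignment of states to $J$, there is $(v,\sigma,D)\in\mathcal E_0$ such that $\sigma$ extends this assignment and $D\cap J=\emptyset$.

**E2.** Let $\nu<R$, and let $(v,\sigma,D)\in\mathcal E_\nu$ satisfy $D\cap J=\emptyset$. Then $v$ is a convex combination of vectors $v'$ taken from configurations $(v',\sigma',D')\in\mathcal E_{\nu+1}$ with $\sigma'=\sigma$ on $J$ and $D'\cap J'=\emptyset$.

The scheme is **strong** if, in E2, we can also prescribe any one scenario and have each $v'$ obey all the switches of that scenario in the states $\sigma'$. A spatial branching **splits** the scheme if $\varphi$ takes both a positive and a negative value on the vectors $v$ of the scheme.

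### 3.2. Integer branchings

The *density* of a set of pointer vectors, or of tables, is its probability under the uniform distribution. The next result is a weighted form of a median argument from communication complexity (cf. Impagliazzo and Williams [19]).

**Proposition 2.** *Consider a binary decision tree with $n$ leaves in which each internal node tests an inequality $a(p)+b(q)\le\theta$, for arbitrary real functions $a$ and $b$. Then there are sets $A$ and $B$, each of density at least $1/n$, such that all pairs in $A\times B$ reach the same leaf.*

*Proof.* Start at the root with the full sets $A$ and $B$. At the current node, let $\beta$ be the fraction of its leaves that lie below the child where the test holds. Let $a^*$ be the $\lceil\beta|A|\rceil$th smallest value of $a$ on $A$, counted with multiplicity, and define $b^*$ likewise on $B$.

If $a^*+b^*\le\theta$, keep the elements with $a\le a^*$ and $b\le b^*$, and move to that child. Each set retains at least a fraction $\beta$ of its elements. Otherwise, keep the elements with $a\ge a^*$ and $b\ge b^*$, and move to the other child. Each set then retains at least a fraction $1-\beta$. The product of these fractions along the path is $1/n$. □

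### 3.3. Cuts

All logarithms are to base 2. We use the following form of the theorem of Frankston, Kahn, Narayanan, and Park [16], which builds on Alweiss et al. [2].

**Spread lemma.** *There is an absolute constant $C_0\ge1$ with the following property. Let $K\ge2$, and let $\mathcal G$ be a nonempty family of subsets of a finite set, each with at most $K$ elements. Suppose that every set $Z$ is contained in at most $\kappa^{-|Z|}|\mathcal G|$ members of $\mathcal G$. Then a random set that contains each element independently with probability at least $C_0(\log K)/\kappa$ includes a member of $\mathcal G$ with probability at least $1/2$.*

For integers $k\ge1$ and $K\ge3k$, let $m(k,K)$ be the least positive even integer $m$ such that

$$m\ge4C_0n_0\log K,\qquad\text{where } n_0=3k\lceil\log(4Km+2)\rceil. \tag{3}$$

Then $m(k,K)=O(k\log^2K)$. For the rest of this section, let $m=m(k,K)$ and $\gamma=2^{-n_0}$, so that

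$$(2Km+1)^{3k}\gamma\le2^{-3k}. \tag{4}$$

Call $F\subseteq[m]^K$ **rich outside $I$** if its members agree on $I$ and the following holds. For every set $B$ of tables with density greater than $\gamma$, there is $p\in F$ such that $q(p)$ takes every possible pattern on $[K]\setminus I$ as $q$ ranges over $B$.

The next result is essentially the full range lemma of Lovett et al. [20]. We include its proof to fix the parameters.

**Proposition 3.** *Every $E\subseteq[m]^K$ of density greater than $2^{-3k}$ has a subset that is rich outside some $I$ with $|I|<3k$.*

*Proof.* Put $\kappa=m/2$. Choose a largest $I$ for which some subset $F\subseteq E$ whose members agree on $I$ has $|F|\ge\kappa^{-|I|}|E|$. The empty set qualifies, so $I$ exists. The density of $F$ exceeds $2^{-3k}\kappa^{-|I|}$ and is at most $m^{-|I|}$. Hence, $|I|<3k$.

By the maximality of $I$, the sets $G_p=\{(i,p_i):i\notin I\}$, $p\in F$, satisfy the hypothesis of the spread lemma. By (3), the lemma applies with inclusion probability $1/(2n_0)$. The union of $n_0$ independent such random sets has inclusion probability at most $1/2$. Consequently, the tables that are not identically one on any $G_p$ have density at most $2^{-n_0}=\gamma$.

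Now let $B$ be a set of tables for which each $p\in F$ misses some pattern $\beta^p$ on $[K]\setminus I$. Every $q\in B$ then satisfies

$$\bigwedge_{p\in F}\ \bigvee_{i\notin I}\,[\,q_{i,p_i}\ne\beta_i^p\,]. \tag{5}$$

Take one entry $q_{ij}$ and replace all of its literals in (5) by $[q_{ij}=0]$. This does not decrease the number of solutions. To see this, fix the other entries and consider the clauses that they leave unsatisfied. If there are none, or if one of them does not involve $q_{ij}$, nothing changes. Otherwise, at most one value of $q_{ij}$ worked before the replacement, and exactly one works after it.

Once all entries have been treated, (5) says that $q$ is not identically one on any $G_p$. Thus, $B$ has density at most $\gamma$, and $F$ is rich outside $I$. □

**Proposition 4.** *Let $A_0$ and $B_0$ be sets of pointer vectors and of tables, each of density at least $2^{-k}$. Let $a_j(p)$ and $b_j(q)$, $j=1,\dots,H$, be real functions, where $H\le2^k$. Then there are nonempty sets*

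$$A_0\supseteq A_1\supseteq\dots\supseteq A_H,\qquad B_0\supseteq B_1\supseteq\dots\supseteq B_H,$$

*and sets $I_j(p)\subseteq[K]$ of size at most $3k$, defined for $j\ge1$ and $p\in A_j$, with the following property. For each $j\ge1$ and $(p,q)\in A_j\times B_j$, there is $p'\in A_{j-1}$ such that*

*(a) $a_j(p')\le a_j(p)$, and*

*(b) for every $\sigma\in\{0,1\}^K$ that agrees with $q(p)$ on $I_j(p)$, some $q'\in B_{j-1}$ satisfies $b_j(q')\le b_j(q)$ and $q'(p')=\sigma$.*

*Proof.* Let $A_j$ consist of those $p\in A_{j-1}$ for which, for some $I$ with $|I|\le3k$, the set

$$\{p'\in A_{j-1}:\ p'=p\text{ on }I,\ a_j(p')\le a_j(p)\} \tag{6}$$

is rich outside $I$. Let $I_j(p)$ be such a set $I$. If $A_{j-1}\setminus A_j$ had density greater than $2^{-3k}$, it would contain a rich set $F$ by Proposition 3. For a member $p$ of $F$ that maximizes $a_j$, the set (6) would contain $F$ and so be rich, contradicting $p\notin A_j$. Hence, at most density $2^{-3k}$ is lost at step $j$.

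Let $B_j$ consist of those $q\in B_{j-1}$ for which, for every set $Z$ of at most $3k$ table positions, the set

$$\{q'\in B_{j-1}:\ q'=q\text{ on }Z,\ b_j(q')\le b_j(q)\} \tag{7}$$

has density greater than $\gamma$. Fix $Z$ and the entries on $Z$. The tables that fail for this choice all lie in the set (7) of the one among them that maximizes $b_j$, so they have density at most $\gamma$. There are at most $(2Km+1)^{3k}$ choices. By (4), at most density $2^{-3k}$ is again lost.

The total loss on each side is at most $2^{-2k}<2^{-k}$, so all the sets are nonempty.

Finally, given $(p,q)\in A_j\times B_j$, put $I=I_j(p)$ and $Z=\{(i,p_i):i\in I\}$. Apply the richness of (6) to the set (7) to obtain $p'$. Then (a) holds. As $q'$ ranges over (7), the vector $q'(p')$ agrees with $q(p)$ on $I$ and takes every pattern outside $I$. This proves (b). □

Note that $p'$ is determined before $\sigma$ is chosen. The following proof depends on this order.

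### 3.4. From evasion schemes to lower bounds

**Proposition 5. (Lower bounding principle).** *Consider a switched program with $K\ge3k$ switches and $m=m(k,K)$ whose DEP has $d$ variables. Suppose that it has an evasion scheme of width $3kr$ and length $2^k$. Then every certificate with $r$-row cuts that has a positive bound, and in which no spatial branching splits the scheme, has size greater than*

$$\frac{2^k}{r(d+2)}. \tag{8}$$

*If the scheme is strong, the same holds with $r$-row scenario cuts.*

*Proof.* Suppose that such a certificate has size at most (8).

*Step 1: Selecting a leaf.* At each spatial branching, retain only one child, chosen so that its branching inequality holds for all vectors of the scheme. When $u=0$, each integer branching tests an inequality $a(p)+b(q)\le\pi_0$. By Proposition 2, there are a retained leaf and sets $A_0$ and $B_0$ of density at least $2^{-k}$ such that, with $u=0$, all pairs in $A_0\times B_0$ satisfy the integer branching inequalities on the path to this leaf.

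Call the following inequalities *initial*: the constraints of $P$ (with each equation written as two inequalities), the branching inequalities on this path, and $\sum_su_s\le0$. Since the bound is positive, these inequalities and the cuts on the path have no common real solution.

*Step 2: Forming a derivation.* By the theorems of Farkas and Carathéodory, an inequality valid for a possibly empty polytope is implied by a nonnegative combination of at most $d+1$ of its defining inequalities. Adding the terms one at a time derives it in at most $d+1$ steps, each having at most two premises. A cut therefore takes at most $r(d+1)+1\le r(d+2)$ steps, and the final contradiction takes at most $d+1$ steps.

We obtain a sequence of *derived* inequalities

$$\ell_j(v)+a_j(p)+b_j(q)\ge0,\qquad j=1,\dots,H, \tag{9}$$

where $H\le2^k$, each $\ell_j$ is affine, and the last inequality is $-1\ge0$. Each has at most $r$ premises among the initial and earlier inequalities. A point of $\mathcal M$ that violates a derived inequality violates one of its premises. For a scenario cut, this is true provided that the point satisfies the constraints of the chosen scenario.

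Apply Proposition 4 to the functions in (9), and associate the sets $I_j(p)$ with the $j$th derived inequality. Give each initial inequality the index $0$. Associate with it the set $\{i\}$ if it is a constraint (2b) or (2c) of switch $i$, and the empty set otherwise.

*Step 3: Tracing a violation backwards.* Consider an inequality with index $j$ and associated sets $I(p)$. Call it *$\nu$-violated* if there are $(p,q)\in A_j\times B_j$ and $(v,\sigma,D)\in\mathcal E_\nu$ such that

$$(v,p,q)\text{ violates it},\qquad \sigma=q(p)\text{ on }I(p),\qquad D\cap I(p)=\emptyset. \tag{10}$$

No initial inequality is $\nu$-violated. For (2b) and (2c), the last two conditions in (10) imply that $v$ obeys switch $i$ in state $q(p)_i$. The other initial inequalities hold by Step 1 and the definitions of pointers and configurations. On the other hand, the last derived inequality is $0$-violated: take any $(p,q)\in A_H\times B_H$ and apply E1 with $J=I_H(p)$.

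Suppose that the $j$th derived inequality is $\nu$-violated, with $\nu<2^k$ and witnesses as in (10). We show that one of its premises is $(\nu+1)$-violated.

Obtain $p'\in A_{j-1}$ from Proposition 4. Let $J=I_j(p)$, and let $J'$ be the union of the sets associated with the premises at $p'$. These sets are defined because the $A_j$ are nested, and $|J'|\le3kr$. Since $\ell_j$ is affine, E2 gives $(v',\sigma',D')\in\mathcal E_{\nu+1}$ with

$$\ell_j(v')\le\ell_j(v),\qquad\sigma'=\sigma\text{ on }J,\qquad D'\cap J'=\emptyset.$$

For a scenario cut, we prescribe its scenario in E2. By Proposition 4(b), there is $q'\in B_{j-1}$ with $b_j(q')\le b_j(q)$ and $q'(p')=\sigma'$.

None of the three terms in (9) has increased, so the point $(v',p',q')\in\mathcal M$ violates the $j$th inequality. For a scenario cut, it also satisfies all the constraints of the chosen scenario. It therefore violates a premise, and (10) holds for that premise with the new witnesses.

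The index decreases at each such step. After at most $H\le2^k$ steps, we reach an initial inequality that is $\nu$-violated for some $\nu$, a contradiction. □

*Remark 2.* The proof treats $\sum_su_s\le0$ as an initial inequality. All of our lower bounds therefore remain true if an objective cutoff with any nonnegative right-hand side is added to $P$ and used to derive cuts. □

## 4. Programs having a single first-stage variable

From now on, for given $k\ge1$ and $r\ge2$, let

$$w=3kr,\qquad L=2w+2,\qquad M=2^{k+4}. \tag{11}$$

A **chain** has an *input* $z_0$, which is an affine function of $x$, continuous *entries* $z_1,\dots,z_L$, and $L$ switches. Its $i$th switch has $C^0_i=\{-z_i\}$ and $C^1_i=\{z_{i-1}-z_i\}$. In state $\sigma_i$, it thus requires

$$z_i\le\sigma_iz_{i-1}. \tag{12}$$

We call $z_L$ the *end* of the chain. A **bank** consists of $L$ chains with a common input.

**Problem SP1($t$).** For $t\ge1$, let $\Delta=4M$, $V=(t+1)\Delta$, and $\Omega=[0,V]$. Scenario $s\in\{0,\dots,t\}$ has a *left bank* with input $s\Delta-x$, a *right bank* with input $x-(s+1)\Delta$, and the plain constraint

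$$u_s+(\text{sum of the }2L\text{ ends})\ge1. \tag{13}$$

All entries lie in $[-V,V]$, and we take $U=2V$ and $m=m(k,2L^2)$.

The scenarios differ only in their right-hand sides. Assumption A3 holds because we may set $u_s=1$ and make all entries and states zero. The DEP has

$$N=(t+1)(4L^2m+1)=O\big(t\,r^2k^3\log^2(kr)\big) \tag{14}$$

binary variables and $O(N)$ constraints, whose data are integers with $O(k+\log t)$ bits.

**Proposition 6. (Main result).** *Problem SP1($t$) has optimal value $1/(t+1)$, and the following hold.*

*(a) This bound has a certificate consisting of $t$ coordinate branchings on $x$ and fewer than $N$ lift-and-project cuts.*

*(b) Consider any certificate with $r$-row cuts and arbitrary integer branchings whose spatial branchings use at most $t-1$ distinct coordinate disjunctions, on variables of either stage. If its bound is positive, then its size exceeds $2^k/(rN)$.*

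*For fixed $t$ and $r$, the lower bound in (b) is $2^{N^{1/3-o(1)}}$.*

*Proof.* At $x=\Delta/2$, every scenario $s\ge1$ has a left input of at least one. Setting all entries and states to one in its left bank, and to zero in its right bank, permits $u_s=0$. The optimal value is therefore at most $1/(t+1)$.

For (a), branch at $x=\Delta,2\Delta,\dots,t\Delta$. On the interval $[s\Delta,(s+1)\Delta]$, both inputs of scenario $s$ are nonpositive. Once $z_{i-1}\le0$ is available in a chain, Proposition 1 with $\alpha=-z_i$ gives $z_i\le0$. After $4L^2m$ cuts, all ends of scenario $s$ are nonpositive, and (13) gives $u_s\ge1$. This proves (a) and determines the optimal value.

We prove (b) in three steps.

*Step 1: Reduction to two banks.* For $a\in\{1,\dots,t\}$, let *junction $a$* consist of the interval $[a\Delta-M,a\Delta+M]$, the right bank of scenario $a-1$, and the left bank of scenario $a$. A coordinate disjunction *touches* this junction if it branches on an entry of one of these two banks, or on $x$ at a threshold in this interval. Each disjunction touches at most one junction, so some junction $a$ is untouched.

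Restrict $x$ to the interval of this junction. Fix all entries and states to one in the right banks of the scenarios $s\le a-2$ and in the left banks of the scenarios $s\ge a+1$. The inputs of these banks are at least $3M$. In all the remaining banks outside the junction, fix the entries and states to zero. In each case, the states are fixed by fixing the corresponding variables $p_{ij}$ and $q_{ij}$. Finally, fix $u_s=0$ for $s\notin\{a-1,a\}$.

The constraints of the fixed switches, and (13) for $s\notin\{a-1,a\}$, now hold throughout the interval. Up to a positive factor in the objective, what remains is a switched program with two scenarios and $K=2L^2$. Each scenario has one bank, and the two inputs are $\chi$ and $-\chi$, where $\chi=x-a\Delta\in[-M,M]$. Its number $d$ of variables satisfies $d+2=4L^2m+2L^2+5\le N$.

By Remark 1, the certificate restricts to this program. Since the junction is untouched, none of its spatial branchings can split a scheme for this program. By Proposition 5, it suffices to construct an evasion scheme of width $w$ and length $2^k$.

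*Step 2: The scheme and property E1.* Write $\rho=|\chi|$. Call the bank with input $\rho$ *positive* and the bank with input $-\rho$ *negative*. Let $\mathcal E_\nu$ consist of the triples $(v,\sigma,D)$ with $u=0$ such that:

(i) $2\le\rho\le2+4\nu$, and all entries lie in $[-\rho,\rho]$.

(ii) In the positive bank, all switches are obeyed and the ends sum to one.

(iii) $D$ is the set of switches of one chain of the negative bank, which we also call $D$. The end of $D$ equals one, and all other entries of this bank are nonpositive. Every other chain of this bank obeys its switches and has end zero.

For $\nu\le2^k$, we have $\rho\le M$, so these triples are configurations. Every chain of the negative bank other than $D$ has a switch in state zero, since otherwise its end would be at most $-\rho$.

The *tight values* of a chain are $z_i=\sigma_1\cdots\sigma_iz_0$. They satisfy (12) with equality. Given $J$, $J'$, and states on $J$, we build a *fresh negative bank* as follows. Use the given states on $J$ and state zero elsewhere, and take the tight values. All ends are then zero because $L>w$. Next, pick a chain that is disjoint from $J\cup J'$, designate it as the chain in (iii), and raise its end to one. The resulting bank satisfies (iii).

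To verify E1, take $\chi=2$ and a fresh negative bank. In the positive bank, give all entries and states the value one along a chain disjoint from $J$. Give the other chains zero entries, which satisfy (12) whatever their states are.

*Step 3: Property E2.* Let $(v,\sigma,D)\in\mathcal E_\nu$ with $D\cap J=\emptyset$. Since $L=2w+2$, the negative bank has a chain $D^+\ne D$ that is disjoint from $J\cup J'$.

First, define $(v^-,\sigma^-,D^-)$ with $\chi^-=-\chi$, so that the banks exchange roles.

- The formerly positive bank becomes a fresh negative bank for the states $\sigma$ on $J$. Its designated chain is $D^-$.
- In the formerly negative bank, the chain $D$ receives states one and entries $\rho$. Every other chain keeps its states and receives its tight values for the input $\rho$. These values are nonnegative and have end zero. The end of $D^+$ is then lowered to $1-\rho$.

In the latter bank, all switches are obeyed and the ends sum to one. Hence, $(v^-,\sigma^-,D^-)\in\mathcal E_{\nu+1}$, with $\sigma^-=\sigma$ on $J$ and $D^-\cap J'=\emptyset$.

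Next, define

$$v^+=\frac{\rho v-v^-}{\rho-1},\qquad\text{so that}\qquad v=\Big(1-\frac1\rho\Big)v^++\frac1\rho\,v^-. \tag{15}$$

Let $\sigma^+$ be zero on $D$ and equal to $\sigma$ elsewhere. Then $\sigma^+=\sigma$ on $J$, and $D^+\cap J'=\emptyset$. It remains to check that $(v^+,\sigma^+,D^+)\in\mathcal E_{\nu+1}$.

For (i), $\chi^+$ has the sign of $\chi$, and its magnitude is

$$\rho^+=\frac{\rho(\rho+1)}{\rho-1}=\rho+\frac{2\rho}{\rho-1}\le\rho+4.$$

By (15), all entries of $v^+$ have magnitude at most $\rho^+$.

For (ii), the ends of the positive bank sum to one in both $v$ and $v^-$, and hence in $v^+$. In this bank, we have $z^-_{i-1}\le0$ and $\sigma_i^-\le\sigma_i$, so that

$$\sigma_iz^-_{i-1}\le\sigma_i^-z^-_{i-1}\le z_i^-.$$

The affine function $\sigma_iz_{i-1}-z_i$ is thus nonpositive at $v^-$ and nonnegative at $v$. By (15), it is nonnegative at $v^+$.

For (iii), the entries of the negative bank other than the ends are nonpositive in $v$ and nonnegative in $v^-$. They are therefore nonpositive in $v^+$. The end of $D$ becomes $(\rho-\rho)/(\rho-1)=0$, so $D$ now obeys all its switches in state zero. The end of $D^+$ becomes $(\rho-1)/(\rho-1)=1$. Every other chain has end zero in both $v$ and $v^-$, satisfies (12) at $v$, and satisfies it with equality at $v^-$. Such a chain therefore has end zero and satisfies (12) at $v^+$.

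This proves E2, and hence (b). The final assertion follows from (14). □

For $t=1$, a single partition of a single variable reduces the size of a certificate from $2^{N^{1/3-o(1)}}$ to $O(N)$. Without continuous branching, no smaller tree raises the bound above zero, although the optimal value is $1/2$.

*Remark 3.* The order of partitioning and convexification also matters within DBAB. In SP1(1), a point of $Z_0(\Omega)$ with $u_0=0$ has $x\ge\Delta+1/L$, while a point of $Z_1(\Omega)$ with $u_1=0$ has $x\le\Delta-1/L$. The root bound of DBAB is therefore positive. By Proposition 6(b), reaching it with lift-and-project cuts, as Algorithm SP of [25] would do, takes $2^{N^{1/3-o(1)}}$ cuts. If we partition first, fewer than $N$ cuts certify optimality. □

*Remark 4.* If coordinate branching is unrestricted, SP1($t$) has a certificate of size $O(N)$ with no cuts at all. On the interval belonging to scenario $s$, branch successively along each chain of that scenario on $z_i$ at the threshold $i/(4L^2)$. The upper child is refuted in $O(m)$ nodes by branching on each $p_{ij}$ in turn and, when $p_{ij}=1$, on $q_{ij}$. At the last lower child, the ends sum to at most $1/2$, and one branching on $u_s$ finishes. □

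## 5. Scenario hulls and the direction of branching

In SP1(1), the exact hulls of the scenarios already give a positive bound. We now construct programs for which these hulls do not help, even when they are repeatedly combined with previously derived inequalities.

Let $\chi\in R^2$ be a linear function of $x$, and take four scenarios $\xi\in\{-1,1\}^2$. Scenario $\xi$ has the input

$$z_0=(1-\xi_1\chi_1,\ 1-\xi_2\chi_2),$$

continuous variables $z_1,\dots,z_L\in[-V,V]^2$, and $L$ switches. Switch $i$ requires

$$z_i=(z_{i-1,1},z_{i-1,2})\ \text{ in state }0,\qquad z_i=(z_{i-1,2},z_{i-1,1})\ \text{ in state }1, \tag{16}$$

with each equation written as two inequalities. The plain constraints are

$$-Vu_\xi\le z_{L,1}\le Vu_\xi. \tag{17}$$

We take $U=2V$ and $m=m(k,4L)$, and we consider two first stages.

**Problem SP2.** $\Omega=[-M,M]^2$, $\chi=x$, and $V=4M$.

**Problem SP3.** $\Omega=[-G,G]^3$ with $G=2^kM$, $\chi=(x_1-x_3,\ x_2-x_3)$, and $V=4G$.

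In both problems, the recourse cost is zero if $\chi_1=\xi_1$ or $\chi_2=\xi_2$, and it is one otherwise. The data have $O(k)$ bits, and

$$N=4(2Lm+1)=O\big(rk^2\log^2(kr)\big),\qquad d+2\le2N. \tag{18}$$

**Proposition 7. (Scenario hulls).** *Problem SP2 has optimal value $1/4$, and the following hold.*

*(a) This bound has a certificate consisting of three coordinate branchings on $x$ and at most $2N$ lift-and-project cuts.*

*(b) Every certificate with $r$-row scenario cuts, arbitrary integer branchings, no spatial branching, and a positive bound has size greater than $2^k/(2rN)$.*

*For fixed $r$, the lower bound in (b) is $2^{N^{1/2-o(1)}}$.*

*Proof.* The point $\chi=(1,1)$ has value $1/4$. For (a), use three branchings to form the four quadrants of the $\chi$-plane. In the quadrant where $\xi_1\chi_1\le0$ and $\xi_2\chi_2\le0$, both components of the input of scenario $\xi$ are at least one. Proposition 1 gives $z_{i,1}\ge1$ and $z_{i,2}\ge1$ for $i=1,\dots,L$ in turn, using $4Lm$ cuts. By (17), one further cut gives $u_\xi\ge1$. The total is $4(4Lm+1)\le2N$ cuts.

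For (b), by Proposition 5 and (18), it suffices to construct a strong evasion scheme of width $w$ and length $2^k$.

Given $\chi$, states $\sigma$, and one *marked* switch $i_\xi$ in each scenario, define $v$ as follows. Put $u=0$. For $i<i_\xi$, compute $z_i$ forwards from $z_0$ by (16). For $i\ge i_\xi$, compute $z_i$ backwards by (16) from

$$z_L=(0,\ z_{0,1}+z_{0,2}).$$

Then (17) holds, and every unmarked switch is obeyed. Let $D$ be the set of the four marked switches, and let $\mathcal E_\nu$ consist of all triples so obtained with $\|\chi\|_1\le16\nu$. For $\nu\le2^k$, we have $\|\chi\|_1\le M$, so the variable bounds hold. Property E1 follows by taking $\chi=0$ and marking switches outside $J$.

To prove E2, we first move the mark of a single scenario $\xi$. Put $\rho=\|\chi-\xi\|_1$. Then $\chi$ is a convex combination of the four points

$$\chi'=\xi\pm(\rho,0),\qquad\chi'=\xi\pm(0,\rho), \tag{19}$$

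each of which satisfies $\|\chi'\|_1\le\|\chi\|_1+4$. With the states and the marks held fixed, $v$ is an affine function of $\chi$. Hence, $v$ is the same convex combination of the corresponding vectors $v'$.

At each point (19), one component of the input of scenario $\xi$ vanishes. Thus, $z_0$ and $z_L$ agree up to the order of their components, and so do $z_{i_\xi-1}$ and $z_{i_\xi}$. Reset the state of the marked switch so that it is obeyed. All switches of scenario $\xi$ are now obeyed, so its mark can be moved to any of its switches without changing $v'$. Since $L>2w$, we can move it outside $J\cup J'$.

Perform this operation for the four scenarios in turn, with the prescribed scenario last. The norm of $\chi$ grows by at most 16. States change only on the original set $D$, which is disjoint from $J$. The final marks avoid $J'$, and the last scenario obeys all of its switches. The scheme is therefore strong. □

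Longest-edge bisection, which is Branching Rule C of [25], produces the four quadrants of part (a) in its first two levels. The next result shows that hyperrectangular partitions have a limitation of their own.

**Proposition 8. (Direction of branching).** *Problem SP3 has optimal value $1/4$, and the following hold.*

*(a) This bound has a certificate consisting of three spatial branchings on the tender variables $\chi_1,\chi_2$ and at most $2N$ lift-and-project cuts.*

*(b) Consider any certificate with $r$-row scenario cuts and arbitrary integer branchings whose spatial branchings, of any number, are coordinate branchings on first-stage variables. If its bound is positive, then its size exceeds $2^k/(2rN)$.*

*Proof.* The optimal value and part (a) follow as in Proposition 7.

For (b), suppose that the size is at most $2^k/(2rN)$. Then fewer than $2^k$ thresholds occur in the spatial branchings. Hence, $[-G,G]$ contains an interval $[\theta-M,\theta+M]$ with no threshold in its interior. Use the scheme of Proposition 7 with

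$$x=(\theta+\chi_1,\ \theta+\chi_2,\ \theta).$$

This is a strong evasion scheme for SP3, because $x$ is affine in $\chi$. All three coordinates of $x$ stay in $[\theta-M,\theta+M]$, so no spatial branching splits the scheme. This contradicts Proposition 5. □

For $r\ge6$, the cuts permitted in part (b) include every inequality valid for $Z_s(\Omega')$, where $\Omega'$ is the hyperrectangle at the current node. Ahmed et al. [1] introduced branching on tender variables to obtain finite termination. Proposition 8 shows that its advantage can persist when hyperrectangular partitions are supported by local scenario hulls, cuts across scenarios, and general integer branching.

## 6. Illustrative example

Problem SP2 shows what cuts accomplish when partitioning is forbidden. Each scenario has zero cost on a cross, namely the horizontal and vertical lines through $\xi$. The four crosses have no common point, yet the convex hull of each contains a large diamond around the origin.

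Branch once on $\sum_\xi u_\xi\le0$ versus $\sum_\xi u_\xi\ge1$. The second child has bound at least $1/4$. In the first child, suppose that the four inequalities describing $\|x\|_1\le\rho$ are available. Both components of the input of scenario $\xi$ are then at least

$$\psi(x)=1-\tfrac12(\xi^Tx+\rho).$$

Proposition 1 carries this lower bound through all $L$ switches. Since $z_{L,1}=0$, we obtain $\psi(x)\le0$, that is, $-\xi^Tx\le\rho-2$. Doing so for all four scenarios gives

$$\|x\|_1\le\rho-2$$

at a cost of at most $2N$ cuts.

Starting from $\rho=2M$, the diamond shrinks by two units per round and is empty after $M+1$ rounds. This gives a certificate of size $O(2^kN)$ without spatial branching, so Proposition 7(b) is exact up to a factor polynomial in $N$. General disjunctions, $r$-row cuts, and exact scenario hulls can therefore improve on this slow procedure by at most a polynomial factor, whereas three partitions replace all $M+1$ rounds by one.

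## 7. Summary and conclusion

We have shown that partitioning the range of a continuous first-stage variable can supply deductive power that branch-and-cut on the deterministic equivalent lacks. One such partition can reduce the size of an optimality certificate from $2^{N^{1/3-o(1)}}$ to $O(N)$, even when the comparison is with arbitrary split branching and all cuts from a fixed number of aggregated rows. Each further coordinate branching can yield another gap of this order. Similar gaps hold in the presence of exact scenario hulls, and between hyperrectangular partitions and partitions of the tender variables.

These are worst-case results about specific formulations. The switches are designed to hide their states from linear inequalities, and the variable ranges are exponential in $k$; Section 6 shows that large ranges are necessary for SP2. The lower bounds do not cover reductions by symmetry or dominance. Nor do they cover methods that add binary variables [11, 27], since a new indicator for $x\ge\Delta$ would imitate the partition in SP1(1). It remains open whether comparable gaps occur for standard formulations of capacity expansion or facility location models.
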